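\documentclass[12pt, letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}

\title{Ridge Regularization and the Exact Trade-off between Accuracy and Outlier Resistance with Weak Instruments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that when instruments may be weak, no instrumental variables estimator can adapt to an unknown number of outliers, and we determine exactly what can be achieved. Measure error in units of the textbook asymptotic standard deviation of 2SLS. In the Gaussian model, some estimator has worst-case limiting error at most $f(\eps)$ at every outlier fraction $\eps$ if and only if $f(\eps_1)f(\eps_2)\ge\tan^2\{\pi(\eps_1+\eps_2)/2\}$ for all $\eps_1,\eps_2$. This holds for any number of instruments and endogenous regressors. The minimax error at a given $\eps$ is therefore $\tan(\pi\eps)$. It is attained by ridge IV with penalty $\tan^2(\pi\eps)$, applied to robustly chosen moments, while every Fisher-consistent estimator has infinite worst-case error. We obtain the exact frontier for every class of distributions closed under invertible linear maps, with a closed form under bounded kurtosis. In finite Gaussian samples, we show that the mean squared error of any estimator is matched, up to a constant factor and at all outlier counts at once, by ridge IV with a nonrandom penalty.
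\end{abstract}

\section{Introduction}

Instrumental variable (IV) estimates are fragile in two ways. They divide by a first stage that may be close to zero, and they can be driven by a handful of observations. \cite{rajkumar} proposes a ridge penalty as a remedy for the first problem. He conjectures that a suitable penalty also treats the second, and he asks how to tune it. This paper takes up both questions and compares ridge IV with all other estimators.

Let $s/\sqrt n$ be the textbook standard error of two-stage least squares (2SLS). Let $R_n(m)$ be the root mean squared error of an estimator divided by $s$, in the worst case over all designs and all ways of replacing $m$ of the $n$ observations. No lower bound is placed on instrument strength. For Gaussian data, with $m/n$ bounded away from $1/2$, we prove three things.

\begin{enumerate}
\item Ridge IV, evaluated at robustly chosen moments with penalty $\tan^2(\pi m/n)+1/n$, has $R_n(m)\le\tan(\pi m/n)+O(n^{-1/2})$. The rate is optimal for every $m$, and the leading constant is optimal when $m/\sqrt n\to\infty$.
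\item Every estimator obeys
\[
R_n(m_1)\,R_n(m_2)\ \ge\ \tfrac12\tan^2\frac{\pi(m_1+m_2)}{2n}.
\]
At fixed outlier fractions the factor $1/2$ disappears in the limit, and the inequality becomes necessary and sufficient for an error curve to be attainable.
\item For any estimator, including ridge IV with a data-driven penalty, there is one nonrandom penalty that does as well at every $m$, up to a constant factor.
\end{enumerate}

To see what the second result means, suppose an estimator is accurate to $c$ standard errors on clean data. Then $m$ outliers can cost it at least $\pi^2m^2/(8cn)$ standard errors. A researcher who tuned for $m$ outliers would lose only about $\pi m/\sqrt n$. Insisting on clean-data accuracy thus squares the damage.

Section \ref{sec-lit} reviews earlier work and Section \ref{sec-model} sets up the model. Section \ref{sec-ridge} defines the estimator and proves a perturbation bound that holds at every instrument strength. Section \ref{sec-young} derives the frontier for a general class of distributions, and Section \ref{sec-closed} evaluates it for two classes. Section \ref{sec-results} contains the finite-sample results. Section \ref{sec-disc} discusses what remains open.

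\section{Literature}\label{sec-lit}

\cite{young} documents that many published IV results depend on one or two observations or clusters. Outlier-robust IV and GMM estimators have been proposed by \cite{freue}, \cite{forneron} and \cite{jiao}, among others. \cite{klooster} construct tests that tolerate both outliers and weak instruments. These papers do not give minimax error bounds that are uniform in instrument strength.

The closest quantitative guarantee is due to \cite{rohatgi}. Let $\lambda$ bound the smallest singular value of $E[ZD']$ from below, with the variables scaled to have bounded covariance. Their polynomial-time estimator has error $O(\sigma\sqrt\eps/\lambda^2)$ provided $\eps\le c\lambda^4$. Under a different moment condition, Theorem \ref{thm-heavy} gives error of order $\sigma\sqrt\eps/\lambda$, with the optimal constant and no relation between $\eps$ and $\lambda$. We make no claim about running time.

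\subsection{Minimax bias and ridge penalties}

The minimax bias criterion goes back to \cite{huber}. For regression without endogeneity, \cite{myz} solve it within two classes of estimators, and the tangent function already appears there as the bias of the median of slopes. \cite{donoho} and \cite{he} give lower bounds through a total variation modulus. Minimum distance estimators and the projection estimators of \cite{my} come within a factor of about two of these bounds. In Gaussian location, scatter and regression models, the optimal rate is attained without knowing the outlier fraction \citep{cgr,gao}. We show that this fails for IV.

The estimator formula we use is the classical $k$-class formula, whose small-sample benefits are known from \cite{fuller}. \cite{andrews} show that stabilizing 2SLS near a zero first stage lowers its risk on clean data when there are at least three instruments. Ridge penalties have also been tied to uncertain design matrices \citep{elghaoui} and to distribution shifts \citep{anchor,jakobsen,qu}.

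We borrow several devices. The two-point argument follows \cite{donoho} and \cite{he}, and the product inequality is in the spirit of \cite{brown}. Intersecting intervals is the method of \cite{lepski}. Comparing scatter matrices through projections and condition numbers comes from \cite{msy}, and trimmed quadratic forms are used by \cite{oliveira}. The new ingredients are the two sharp inequalities in Theorem \ref{thm-ridge} and Lemma \ref{lem-two}, and the frontier that follows from them.

\section{Model}\label{sec-model}

An observation is $X=(Y,D',Z')'\in\R^d$, with $p\ge1$ endogenous regressors $D$ and $k\ge p$ instruments $Z$, so $d=1+p+k$. The model is
\[
Y=D'\beta+U,\qquad D=\Pi'Z+V,
\]
with $Z$ orthogonal to $U$ and $V$. In terms of moments, call a positive definite $d\times d$ matrix $\Sigma$ an \emph{IV matrix} if $\Sigma_{ZD}$ has rank $p$ and $\Sigma_{ZY}=\Sigma_{ZD}\beta$ for some $\beta$. Write $|w|_M^2=w'Mw$, and set
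\[
v=(1,-\beta',0')',\qquad \sigma=|v|_\Sigma,\qquad H=\Sigma_{DZ}\Sigma_{ZZ}^{-1}\Sigma_{ZD}.
\]
Let $\mathcal Z\subset\R^d$ be the span of the instrument coordinates. The exclusion restriction says that $z'\Sigma v=0$ for all $z\in\mathcal Z$.

The target is one coefficient, $\theta=\beta_1$, and errors are measured in units of
\[
s=\sigma\sqrt{(H^{-1})_{11}}.
\]
This is the homoskedastic asymptotic standard deviation of 2SLS. Neither $\theta$ nor $s$ changes when $\Sigma$ is multiplied by a positive number. We compare positive definite matrices by
\[
h(\Sigma_1,\Sigma_2)=\frac12\log\frac{\lambda_{\max}(\Sigma_1^{-1}\Sigma_2)}{\lambda_{\min}(\Sigma_1^{-1}\Sigma_2)}.
\]
This is half of Hilbert's projective metric. It is symmetric, obeys the triangle inequality, and ignores scalar factors.

\subsection{Distributions and outliers}

Let $\mathcal P$ be a class of distributions on $\R^d$ that is closed under invertible linear maps. Let $\Sigma(P)$ be either the covariance matrix throughout or the second moment matrix throughout, and suppose it is positive definite. The clean data come from $\mathcal P_{IV}$, the set of $P\in\mathcal P$ for which $\Sigma(P)$ is an IV matrix. Two classes are of special interest.

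\begin{assumption}\label{as-gauss}
$\mathcal P$ consists of all nondegenerate normal distributions $N(\mu,\Sigma)$, and $\Sigma(P)$ is the covariance matrix.
\end{assumption}

\begin{assumption}\label{as-kurt}
For some $K\ge3$, $\mathcal P$ consists of all distributions with positive definite $\Sigma(P)=E[XX']$ and $E(a'X)^4\le K\{E(a'X)^2\}^2$ for all $a$.
\end{assumption}

The second class allows heteroskedasticity, skewness and discrete variables. In both classes all nuisance parameters are unknown.

We treat outliers first in the population. A \emph{functional} $T$ assigns a real number to each distribution on $\R^d$. Its maximal bias is
\[
B_T(\eps)=\sup\Big\{\frac{|T(Q)-\theta(P)|}{s(P)}:\ P\in\mathcal P_{IV},\ \TV(P,Q)\le\eps\Big\},
\]
where $\TV(P,Q)=\sup_A|P(A)-Q(A)|$. In a sample, $n$ rows are drawn independently from $P$. A possibly randomized adversary then inspects them and replaces at most $m$. The risk of an estimator is
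\[
R_n(\hat\theta,m)=\sup\ \frac{\{E(\hat\theta-\theta(P))^2\}^{1/2}}{s(P)},
\]
where the supremum is over $P\in\mathcal P_{IV}$ and over adversaries.

\section{Ridge estimation}\label{sec-ridge}

Given a positive definite matrix $S$ and a penalty $\gamma>0$, let $\beta_\gamma(S)$ minimize
\begin{equation}\label{eq-obj}
|S_{ZY}-S_{ZD}b|^2_{S_{ZZ}^{-1}}+\gamma\,|b-S_{DD}^{-1}S_{DY}|^2_{S_{DD}}
\end{equation}
over $b$. That is,
\[
\beta_\gamma(S)=(S_{DZ}S_{ZZ}^{-1}S_{ZD}+\gamma S_{DD})^{-1}(S_{DZ}S_{ZZ}^{-1}S_{ZY}+\gamma S_{DY}).
\]
Let $\theta_\gamma(S)$ be its first coordinate. This is the penalized GMM objective of \cite{rajkumar}, except that the penalty is centered at OLS and measured in the units of $D$. It is the $k$-class formula with parameter $1/(1+\gamma)$.

Perturbation bounds for a ratio usually require the error in the denominator to be smaller than the denominator. The next bound has no such condition.

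\begin{theorem}[Perturbation bound at every strength]\label{thm-ridge}
Let $\Sigma$ be an IV matrix and let $h(S,\Sigma)\le x$. Put
\[
\phi_\gamma(x)=\frac{\gamma+\sinh^2x}{2\sqrt\gamma}.
\]
Then $|\beta_\gamma(S)-\beta|_H\le\phi_\gamma(x)\,\sigma$, and hence $|\theta_\gamma(S)-\theta|\le\phi_\gamma(x)\,s$. If $\gamma=\sinh^2x$, then $\phi_\gamma(x)=\sinh x$, and also $|\beta_\gamma(S)-\beta|_{\Sigma_{DD}}\le\sqrt{1+e^{2x}}\,\sigma$.
\end{theorem}

\begin{proof}
Rescale $S$ and change basis so that $S=I$ and the eigenvalues of $\Sigma$ lie in $[e^{-x},e^x]$. Write $c=\cosh x$ and $g=\sqrt{1+\gamma}$. Since $(\Sigma-e^{x}I)(\Sigma-e^{-x}I)\preceq0$, every $w$ satisfies
\begin{equation}\label{eq-kant}
|\Sigma w|^2+|w|^2\le2c\,|w|_\Sigma^2 .
\end{equation}
Let $P_Z$ be the orthogonal projection onto $\mathcal Z$ in this basis, and let $J=P_Z+\gamma I$. Up to an additive constant, (\ref{eq-obj}) equals $|w|_J^2$, where $w$ is the coefficient vector of $Y-D'b$. These vectors form an affine set containing $v$. The minimizer $\hat v$ therefore satisfies $(\hat v-v)'J\hat v=0$. With $u=\hat v-v/2$, this reads
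\begin{equation}\label{eq-half}
|u|_J=\tfrac12|v|_J .
\end{equation}

We first bound $|v|_J$. Because $P_Z\Sigma v=0$,
\[
g^2|\Sigma v|^2+|(I-P_Z)v|^2\ \ge\ 2g\,v'\Sigma(I-P_Z)v=2g\sigma^2 .
\]
Combining this with (\ref{eq-kant}) gives
\begin{equation}\label{eq-v}
|v|_J^2=g^2|v|^2-|(I-P_Z)v|^2\le2g(gc-1)\sigma^2 .
\end{equation}

Next take $z\in\mathcal Z$. We have $|z|^2+g^{-2}|P_Z\Sigma z|^2\ge2g^{-1}|z|_\Sigma^2$ and $J^{-1}=\gamma^{-1}(I-g^{-2}P_Z)$. So (\ref{eq-kant}) gives
\begin{equation}\label{eq-z}
|\Sigma z|^2_{J^{-1}}=\frac{|\Sigma z|^2-g^{-2}|P_Z\Sigma z|^2}{\gamma}\le\frac{2(gc-1)}{g\gamma}|z|_\Sigma^2 .
\end{equation}

Since $z'\Sigma v=0$, the Cauchy--Schwarz inequality and (\ref{eq-half})--(\ref{eq-z}) yield
\[
|z'\Sigma(\hat v-v)|=|z'\Sigma u|\le|\Sigma z|_{J^{-1}}|u|_J\le\frac{gc-1}{\sqrt\gamma}\,|z|_\Sigma\,\sigma .
\]
The supremum of the left side over $z\in\mathcal Z$ with $|z|_\Sigma=1$ is $|\beta_\gamma(S)-\beta|_H$. Also $gc-1\le(g^2+c^2)/2-1=(\gamma+\sinh^2x)/2$. This proves the bound in the $H$ norm, and Cauchy--Schwarz gives the bound for $\theta$.

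If $\gamma=\sinh^2x$ then $g=c$. Using $|\hat v-v|_J\le|v|_J$ and (\ref{eq-v}),
\[
|\hat v-v|_\Sigma^2\le e^x\gamma^{-1}|v|_J^2\le2ce^x\sigma^2=(1+e^{2x})\sigma^2 . \qedhere
\]
\end{proof}

\subsection{Choosing the moments}

A fixed penalty applied to raw sample moments cannot resist outliers, because the estimate is linear in the outcomes. Theorem \ref{thm-ridge} lets us plug in any robust covariance estimate instead. To get the sharp constant we choose the moments in the following way.

Suppose the data supply a family of candidate matrices $\Sigma_i$ with finite radii $x_i\ge0$ such that
\begin{equation}\label{eq-compat}
h(\Sigma_i,\Sigma_j)\le x_i+x_j\quad\text{for all }i,j .
\end{equation}
The \emph{robust ridge estimate} for this family is
\begin{equation}\label{eq-est}
\hat\theta_\gamma=\sup_i\ \min_{S:\,h(S,\Sigma_i)\le x_i}\theta_\gamma(S),
\end{equation}
with $\hat\theta_\gamma=0$ if the family is empty.

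\begin{lemma}\label{lem-helly}
Under (\ref{eq-compat}), for every $i$ there is an $S$ with $h(S,\Sigma_i)\le x_i$ and $\hat\theta_\gamma=\theta_\gamma(S)$. In particular, if $\Sigma_i$ is an IV matrix, then $|\hat\theta_\gamma-\theta_i|\le\phi_\gamma(x_i)s_i$.
\end{lemma}

\begin{proof}
Up to scalar factors, the $i$th ball is the compact convex set $\{S:e^{-x_i}\Sigma_i\preceq S\preceq e^{x_i}\Sigma_i\}$. Its image under $\theta_\gamma$ is a compact interval $I_i$. In a basis where $\Sigma_i=I$, the matrix $\Sigma_j^t$, $0\le t\le1$, is at distance $t\,h(\Sigma_i,\Sigma_j)$ from $\Sigma_i$ and $(1-t)h(\Sigma_i,\Sigma_j)$ from $\Sigma_j$. So any two balls meet, and hence any two intervals meet. The supremum of the left endpoints then lies in every $I_i$.
\end{proof}

\section{The Young critique}\label{sec-young}

How much of the sensitivity that \cite{young} documents can be avoided? The answer depends on how far apart the coefficients of two nearby IV matrices can be. The next lemma shows that this is governed by the \emph{geometric} mean of their standard deviations.

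\begin{lemma}[Two-design inequality]\label{lem-two}
Let $\Sigma_1,\Sigma_2$ be positive definite, $h=h(\Sigma_1,\Sigma_2)$ and $r=\sinh(h/2)$.
\begin{enumerate}
\item[(a)] If both are IV matrices, then $|\theta_1-\theta_2|\le2r\sqrt{s_1s_2}$. Hence $|\theta_1-\theta_2|\le f_1s_1+f_2s_2$ whenever $f_1,f_2\ge0$ and $f_1f_2\ge r^2$.
\item[(b)] Let $f_1,f_2\ge0$ and $f_1f_2<r^2$. Then there is an invertible $A$ such that $A\Sigma_1A'$ and $A\Sigma_2A'$ are IV matrices whose parameters satisfy $|\theta_1-\theta_2|>f_1s_1+f_2s_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Rescale $\Sigma_2$ so that the eigenvalues $\lambda$ of $\Sigma_1^{-1}\Sigma_2$ lie in $[e^{-h},e^h]$. Then $|1-\lambda|\le2r\sqrt\lambda$. Simultaneous diagonalization gives
\[
|a'(\Sigma_1-\Sigma_2)b|\le2r|a|_{\Sigma_1}|b|_{\Sigma_2}\quad\text{for all }a,b .
\]
Let $z_j\in\mathcal Z$ have as its instrument block the first column of $\Sigma_{j,ZZ}^{-1}\Sigma_{j,ZD}H_j^{-1}$. Then $s_j=|z_j|_{\Sigma_j}|v_j|_{\Sigma_j}$. Moreover $z_1'\Sigma_1v_2=\theta_1-\theta_2$ and $z_1'\Sigma_2v_2=0$, and the same holds with the indices exchanged. Therefore
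\[
|\theta_1-\theta_2|\le2r|z_1|_{\Sigma_1}|v_2|_{\Sigma_2},\qquad
|\theta_1-\theta_2|\le2r|z_2|_{\Sigma_2}|v_1|_{\Sigma_1}.
\]
Multiplying these proves the first claim. The second follows from the arithmetic-geometric mean inequality.

(b) The infimum of $f_1/t+f_2t$ over $t>0$ is $2\sqrt{f_1f_2}<2r$. So we can pick $r_1,r_2>0$ with
\[
r_1+r_2=2r,\qquad f_1\frac{r_2}{r_1}+f_2\frac{r_1}{r_2}<2r .
\]
Choose linear coordinates $W_1,\dots,W_d$ that are orthogonal under both matrices, with $W_1$ and $W_2$ belonging to the two extreme eigenvalues. Scale them so that the ratio of the variance of $W_1$ to that of $W_2$ is $e^h$ under $\Sigma_1$ and $e^{-h}$ under $\Sigma_2$. For $\tau>0$ define
\begin{align*}
Z_1&=W_1+W_2,\\
D_1&=\cosh(h/2)(W_1-W_2)+\tfrac12(r_1-r_2)Z_1,\\
Y&=Z_1+\tau W_3 .
\end{align*}
Use $k-1$ of the remaining coordinates as $Z_2,\dots,Z_k$. For $2\le l\le p$, let $D_l$ be $Z_l$ plus one of the last $p-1$ coordinates, a different one for each $l$. This defines an invertible $A$.

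Under either matrix, $W_1+W_2$ and $W_1-W_2$ have equal variances, and their correlation is $\pm\tanh(h/2)$. So the first-stage slope of $D_1$ on $Z_1$ is $r_1$ under $\Sigma_1$ and $-r_2$ under $\Sigma_2$. In both cases the first-stage residual has the same variance as $Z_1$. The other regressors and instruments are orthogonal to $(Y,D_1,Z_1)$. Both matrices are therefore IV matrices, with $\theta_1=1/r_1$ and $\theta_2=-1/r_2$, and $s_j\to1/r_j^2$ as $\tau\to0$. Consequently
\[
\frac{f_1s_1+f_2s_2}{|\theta_1-\theta_2|}\ \longrightarrow\ \frac1{2r}\Big(f_1\frac{r_2}{r_1}+f_2\frac{r_1}{r_2}\Big)<1 .
\]
A small enough $\tau$ gives the claim.
\end{proof}

Define the modulus of the class $\mathcal P$ by
\[
\omega(\eta)=\sup\Big\{\sinh\tfrac12h\big(\Sigma(P_1),\Sigma(P_2)\big):\ P_1,P_2\in\mathcal P,\ \TV(P_1,P_2)\le\eta\Big\}.
\]
This definition makes no reference to instruments. Our main theorem shows that it nevertheless determines every attainable bias curve.

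\begin{theorem}[The exact frontier]\label{thm-main}
Let $\mathcal E\subset[0,1/2)$ and $f:\mathcal E\to[0,\infty)$. There is a functional with $B_T(\eps)\le f(\eps)$ for all $\eps\in\mathcal E$ if and only if
\begin{equation}\label{eq-front}
f(\eps_1)f(\eps_2)\ge\omega(\eps_1+\eps_2)^2\quad\text{for all }\eps_1,\eps_2\in\mathcal E .
\end{equation}
In particular, $\inf_TB_T(\eps)=\omega(2\eps)$. When this number is positive and finite, it is attained by robust ridge with $\gamma=\omega(2\eps)^2$.
\end{theorem}

\begin{proof}
Suppose (\ref{eq-front}) holds. Given $Q$, consider the closed intervals $\theta(P)\pm f(\eps)s(P)$ for all $P\in\mathcal P_{IV}$ and $\eps\in\mathcal E$ with $\TV(P,Q)\le\eps$. Two such distributions are within $\eps_1+\eps_2$ of each other, so their intervals meet by Lemma \ref{lem-two}(a). Let $T(Q)$ be the supremum of the left endpoints, or zero if there are none. It lies in every interval, so $B_T\le f$.

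Suppose (\ref{eq-front}) fails at $(\eps_1,\eps_2)$. Then $\eps_1+\eps_2>0$. Invertible linear maps preserve both $\mathcal P$ and total variation. So Lemma \ref{lem-two}(b) supplies $P_1,P_2\in\mathcal P_{IV}$ with
\[
\TV(P_1,P_2)\le\eps_1+\eps_2,\qquad|\theta_1-\theta_2|>f(\eps_1)s_1+f(\eps_2)s_2 .
\]
The mixture $Q=(\eps_2P_1+\eps_1P_2)/(\eps_1+\eps_2)$ is within $\eps_j$ of $P_j$. No value of $T(Q)$ satisfies both bounds.

Taking $\mathcal E=\{\eps\}$ gives the minimax value. Finally, let $\sinh x=\omega(2\eps)$. The matrices $\Sigma(P)$ with $P\in\mathcal P$ and $\TV(P,Q)\le\eps$, each given radius $x$, satisfy (\ref{eq-compat}). By Lemma \ref{lem-helly}, their robust ridge estimate with $\gamma=\sinh^2x$ has maximal bias at most $\sinh x$.
\end{proof}

Taking $\eps_1=0$ shows that regularization is necessary. A Fisher-consistent functional has $B_T(0)=0$, so it has $B_T(\eps)=\infty$ whenever $\omega(\eps)>0$. This covers 2SLS and LIML, and also every robust version of them that is Fisher consistent on $\mathcal P_{IV}$, however aggressively it trims.

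The proof for a single $\eps$ uses only the set of pairs $(P_1,P_2)$ that can produce a common $Q$. So it also settles two other outlier models. If outliers are only added, so that $Q\ge(1-\eps)P$, the confusable pairs are those with $\TV\le\eps/(1-\eps)$, and the minimax bias is $\omega(\eps/(1-\eps))$. If observations are only dropped, so that $Q\le P/(1-\eps)$, they are those with $\TV\le\eps$, and the minimax bias is $\omega(\eps)$. In each case robust ridge attains the minimax bias with the penalty equal to its square.

\section{Understanding the frontier}\label{sec-closed}

\subsection{Gaussian data}

A \emph{wedge of opening $y$} for the pair $(\mu,\Sigma)$ is a set
\[
\{X:|a'X-t|>|b'(X-\mu)|\},\qquad a'\Sigma b=0,\quad|a|_\Sigma=e^y|b|_\Sigma>0,\quad t\in\R .
\]
Let
\[
G(y)=\frac2\pi\arctan e^y=\frac12+\frac1\pi\arctan(\sinh y).
\]

\begin{lemma}\label{lem-wedge}
(a) Under $N(\mu,\Sigma)$, a wedge of opening $y$ for $(\mu,\Sigma)$ has probability at least $G(y)$.
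(b) If $y_1+y_2=h(\Sigma_1,\Sigma_2)$, there are disjoint sets $A_1,A_2$ such that $A_j$ is a wedge of opening $y_j$ for $(\mu_j,\Sigma_j)$.
\end{lemma}

\begin{proof}
(a) The variables $a'X$ and $b'X$ are independent. When $t=a'\mu$, the probability is $G(y)$, because a ratio of independent standard normals is Cauchy. Moving $t$ away from $a'\mu$ makes $|a'X-t|$ stochastically larger.

(b) Let $a'X$ and $b'X$ be the coordinates $W_1$ and $W_2$ from the proof of Lemma \ref{lem-two}. Rescale $a$ so that $|a|_{\Sigma_1}/|b|_{\Sigma_1}=e^{y_1}$. Then $|b|_{\Sigma_2}/|a|_{\Sigma_2}=e^{y_2}$. Take $A_1=\{|a'(X-\mu_2)|>|b'(X-\mu_1)|\}$, and define $A_2$ by the reverse strict inequality.
\end{proof}

\begin{proposition}\label{prop-gauss}
Under Assumption \ref{as-gauss}, $\omega(\eta)=\tan(\pi\eta/2)$ for $0\le\eta<1$.
\end{proposition}

\begin{proof}
Lemma \ref{lem-wedge} with $y_1=y_2=h/2$ gives
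\[
\TV(P_1,P_2)\ge2G(h/2)-1=\frac2\pi\arctan\sinh(h/2).
\]
Equality holds for the centered normal distributions with covariances
\begin{equation}\label{eq-pair}
\mathrm{diag}(e^{h/2},e^{-h/2},1,\dots,1)\quad\text{and}\quad\mathrm{diag}(e^{-h/2},e^{h/2},1,\dots,1),
\end{equation}
since for $h>0$ the first density exceeds the second exactly on $\{|X_1|>|X_2|\}$.
\end{proof}

\subsection{Heavy tails and heteroskedasticity}

\begin{proposition}\label{prop-kurt}
Under Assumption \ref{as-kurt}, for $0\le\eta<1/K$,
\[
\omega(\eta)=\frac{q}{2\sqrt{1-q}},\qquad q=\eta+\sqrt{(K-1)\eta(1-\eta)} .
\]
\end{proposition}

\begin{proof}
We may take $\eta>0$. The condition $\eta<1/K$ gives $q<1$. The variable $W=(a'X)^2/|a|_\Sigma^2$ has mean one and variance at most $K-1$. So any weight $0\le w\le1$ with $Ew=\eta$ satisfies
\begin{equation}\label{eq-q}
E[wW]=\eta+\mathrm{Cov}(w,W)\le q .
\end{equation}
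If $\TV(P_1,P_2)\le\eta$, some measure of mass $1-\eta$ lies below both distributions. By (\ref{eq-q}), its second moment matrix $M$ satisfies $(1-q)\Sigma_j\preceq M\preceq\Sigma_j$ for $j=1,2$. Hence $h(\Sigma_1,\Sigma_2)\le-\log(1-q)$, which is the upper bound.

For equality, define $P_1$ as follows, with independent fair signs throughout. With probability $1-\eta$ let $(X_1,X_2)=(\pm1,\pm1)$. Otherwise let $(X_1,X_2)=(\pm L,0)$, where $\eta L^2=(1-\eta)q/(1-q)$. Let the other coordinates be independent signs. After standardizing the coordinates,
\[
EX_1^4=\frac{q^2}{\eta}+\frac{(1-q)^2}{1-\eta}=K,\quad EX_2^4=\frac1{1-\eta}\le K,\quad EX_1^2X_2^2=\frac{1-q}{1-\eta}\le1 .
\]
So $E(a'X)^4\le K\sum_ia_i^4+6\sum_{i<j}a_i^2a_j^2\le K|a|^4$, and $P_1\in\mathcal P$. Let $P_2$ exchange the first two coordinates. Then $\TV(P_1,P_2)=\eta$, and the extreme eigenvalues of $\Sigma_1^{-1}\Sigma_2$ are $(1-q)^{\pm1}$.
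\end{proof}

\subsection{A known first stage}

One might worry that the minimax value reflects a single extreme strength. At a given $\eps$ this is not so. Take $p=1$ and write $r=\omega(2\eps)=\sinh x$. Let $\nu^2=R^2/(1-R^2)$, where $R^2$ refers to the population first stage. By Theorem \ref{thm-ridge} and Lemma \ref{lem-helly}, robust ridge has bias at most
\[
\min\{r,\sqrt{1+e^{2x}}\,\nu\}
\]
in units of $s$.

For a lower bound, start from the extremal pair in either proposition, with coordinates $W_1,\dots,W_d$. Set $Z_1=W_1+W_2$, $Y=\cosh(x)(W_1-W_2)$ and $D=\nu Z_1+W_3$, with $W_3$ scaled to have the variance of $Z_1$. Use the remaining coordinates as the other instruments. The two designs share the same first-stage coefficients and $R^2$. They have $\theta=\pm r/\nu$ and $s=\sqrt{\nu^2+r^2}/\nu^2$. So even a functional that knows the first-stage coefficients and $R^2$ has bias at least $r\nu/\sqrt{\nu^2+r^2}$.

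Thus ridge is optimal within a factor of $\sqrt{2(1+e^{2x})}$ at each strength separately, and the ratio tends to one as $\nu/r\to\infty$.

\section{Results in finite samples}\label{sec-results}

\begin{theorem}[Lower bound]\label{thm-lower}
Let $\hat\theta$ be any estimator with $R_j=R_n(\hat\theta,m_j)<\infty$ for $j=1,2$, where $m_1+m_2<n$. For every $0\le\eta<1$,
\[
R_1R_2\ge\omega(\eta)^2\Pr\{\mathrm{Bin}(n,\eta)\le m_1+m_2\}.
\]
In particular, $R_1R_2\ge\frac12\omega((m_1+m_2)/n)^2$. Under Assumption \ref{as-gauss}, also $R_n(\hat\theta,0)^2\ge1/(8n)$.
\end{theorem}

\begin{proof}
Let $P_1,P_2\in\mathcal P$ have $\TV(P_1,P_2)\le\eta$. Couple the two samples row by row so that rows disagree independently with probability at most $\eta$. Let $\alpha$ be the probability that at most $m_1+m_2$ rows disagree. It is at least the binomial probability in the statement.

Each adversary can draw the other sample from its conditional law. On the event just described, the first adversary copies the other sample's values into the first $m_1$ disagreeing rows, or into all of them if there are fewer. The second adversary does the same for the remaining disagreeing rows. The two data sets then coincide.

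The coupling survives any invertible linear map. Whenever the map makes both distributions IV designs, Minkowski's inequality gives
\[
\sqrt\alpha\,|\theta_1-\theta_2|\le R_1s_1+R_2s_2 .
\]
Lemma \ref{lem-two}(b), with $f_j=R_j/\sqrt\alpha$, now forces $R_1R_2\ge\alpha\sinh^2(h/2)$. Taking the supremum over pairs proves the first claim. The second follows because an integer mean of a binomial distribution is also its median.

For the last claim, use the pair (\ref{eq-pair}) with $\sinh(h/2)=1/(2\sqrt n)$. Its Kullback--Leibler divergence is $2\sinh^2(h/2)$ per row. By Pinsker's inequality, the two clean samples can be coupled to agree with probability at least $1/2$. The same argument then applies with $\alpha=1/2$.
\end{proof}

The upper bounds use one standard fact \citep[Theorems 2.6.7 and 2.14.1]{vdv}. For a VC-subgraph class of dimension $V$ with envelope $F$, the empirical distribution $P_n$ of the clean sample satisfies
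\begin{equation}\label{eq-vc}
E\sup_g|(P_n-P)g|\le C_0\sqrt{V\,EF^2/n},
\end{equation}
where $C_0$ is absolute. The estimators below are suprema of Borel functions over Euclidean parameter sets, so they are universally measurable.

\subsection{Mean squared error with Gaussian data}

Fix $0<\bar\eps<1/2$. In this subsection $C$ and $n_0$ depend only on $d$ and $\bar\eps$, and $C$ may change from line to line. Let $Q_n$ be the empirical distribution of the observed, contaminated sample. For every pair $(\mu,\Sigma)$ define
\begin{align*}
x(\mu,\Sigma)&=0\vee\sup\{y:\text{ some wedge $A$ of opening $y$ has }Q_n(A)\le1/2\},\\
\rho(\mu,\Sigma)&=0\vee\sup\{G(y)-Q_n(A):\ A\text{ is a wedge of opening }y\in\R\}.
\end{align*}

\begin{lemma}\label{lem-radius}
(a) For any two pairs, $h\le x_1+x_2$. If $\rho_1+\rho_2<1$, then $\sinh(h/2)\le\tan\{\pi(\rho_1+\rho_2)/2\}$. For any pair with $\rho<1/2$, we have $\sinh x\le\tan(\pi\rho)$.

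(b) Under Assumption \ref{as-gauss}, let $n\ge n_0$ and $m\le\bar\eps n$. At the true pair, $\rho\le m/n+\xi$, where $\xi\ge0$ and $\Pr(\xi>C/\sqrt n+t)\le e^{-2nt^2}$ for all $t>0$. Moreover
\[
Ee^{8x}\le Cn^C,\qquad(E\sinh^4x)^{1/4}\le\tan(\pi m/n)+C/\sqrt n .
\]
\end{lemma}

\begin{proof}
(a) If $h>x_1+x_2$, write $h=y_1+y_2$ with $y_j>x_j$. Lemma \ref{lem-wedge}(b) then gives two disjoint sets, each of $Q_n$-mass above $1/2$, which is impossible. The same lemma with $y_j=h/2$ gives $2G(h/2)-\rho_1-\rho_2\le1$, which is the second claim. For the third, a wedge of opening $y$ with mass at most $1/2$ has $G(y)\le1/2+\rho$.

(b) Standardize so that $(\mu,\Sigma)=(0,I)$. Let $\xi$ be the supremum of $|P_n(A)-P(A)|$ over wedges. Lemma \ref{lem-wedge}(a) gives $\rho\le m/n+\xi$. A wedge is a union of two intersections of two half-spaces, so wedges have VC dimension $O(d)$. The tail bound follows from (\ref{eq-vc}) and the bounded differences inequality.

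Next let $N=d+17$, and let $L$ be the largest norm of a clean row. Suppose a wedge of opening $y$ has $Q_n$-mass at most $1/2$, and normalize $|a|=1$. Then at least $n/2-m\ge N$ clean rows satisfy $|a'X_i-t|\le e^{-y}L$. For a set $I$ of $N$ clean rows, let $M_I$ be their centered sum-of-squares matrix. For some $I$ we thus have $\lambda_{\min}(M_I)\le Ne^{-2y}L^2$. Therefore
\[
e^{2x}\le1+NL^2\max_{|I|=N}\mathrm{tr}(M_I^{-1}).
\]
Each $M_I$ is standard Wishart with $N-1$ degrees of freedom. So each diagonal entry of $M_I^{-1}$ is the reciprocal of a $\chi^2_{17}$ variable and has a finite eighth moment. There are at most $n^N$ sets $I$, and $EL^{16}\le Cn$. Cauchy--Schwarz gives $Ee^{8x}\le Cn^C$.

Finally, on the event $\xi\le(1/2-\bar\eps)/2$, part (a) gives $\sinh x\le\tan(\pi m/n)+C\xi$, and $(E\xi^4)^{1/4}\le C/\sqrt n$. The complement has probability at most $e^{-n/C}$. By Cauchy--Schwarz it contributes at most $Cn^Ce^{-n/C}$ to $E\sinh^4x$. Minkowski's inequality completes the proof.
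\end{proof}

By part (a), the pairs with finite radius $x(\mu,\Sigma)$ satisfy (\ref{eq-compat}). Let $\hat\theta_\gamma$ be their robust ridge estimate (\ref{eq-est}). Its only tuning parameter is $\gamma$.

\begin{theorem}[Optimality of ridge IV]\label{thm-mse}
Under Assumption \ref{as-gauss}, let $n\ge n_0$, $m\le\bar\eps n$ and $r=\tan(\pi m/n)$.
\begin{enumerate}
\item[(a)] For every $\gamma>0$,
\[
R_n(\hat\theta_\gamma,m)\le\frac{\gamma+(r+C/\sqrt n)^2}{2\sqrt\gamma}.
\]
For $\gamma=r^2+1/n$, the risk is at most $r+C/\sqrt n$.
\item[(b)] The minimax risk $\inf_{\hat\theta}R_n(\hat\theta,m)$ is within constant factors of $m/n+n^{-1/2}$. It equals $(1+o(1))\tan(\pi m/n)$ when $m/\sqrt n\to\infty$.
\item[(c)] For every estimator $\tilde\theta$ there is a nonrandom $\gamma>0$ such that
\[
R_n(\hat\theta_\gamma,m)\le C\,R_n(\tilde\theta,m)\quad\text{for all }m\le\bar\eps n .
\]
\end{enumerate}
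\end{theorem}

\begin{proof}
(a) The true radius $x$ is almost surely finite. So Lemma \ref{lem-helly} gives $|\hat\theta_\gamma-\theta|\le\phi_\gamma(x)s$. Take $L_2$ norms and apply Lemma \ref{lem-radius}(b). For the stated $\gamma$, use $\max(r,n^{-1/2})\le\sqrt\gamma\le r+n^{-1/2}$.

(b) Part (a) gives the upper bounds. Theorem \ref{thm-lower} gives the lower bound on the rate, since risk is nondecreasing in $m$. For the constant, apply that theorem with $m_1=m_2=m$ and $\eta=2(1-\delta)m/n$. The binomial probability tends to one by Chebyshev's inequality. Then let $\delta\to0$.

(c) Let $a=R_n(\tilde\theta,0)$, which we may assume finite, and take $\gamma=a^2$. Part (a) gives
\[
R_n(\hat\theta_\gamma,m)\le\frac a2+\frac{C}{na}+\frac{r^2}{a}.
\]
We have $a\le R_n(\tilde\theta,m)$. Theorem \ref{thm-lower} gives $1/(na)\le8a$, and also
\[
r^2\le C\tan^2\frac{\pi m}{2n}\le2C\,a\,R_n(\tilde\theta,m).
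\]
So each of the three terms is at most a constant times $R_n(\tilde\theta,m)$.
\end{proof}

Part (c) answers the tuning question for this criterion: letting the penalty depend on the data gains at most a constant factor. Fixed penalties also touch the frontier to first order. For $r_j=\tan(\pi\eps_j)>0$ and $\gamma=r_1r_2$, the two limiting bounds in part (a) multiply to $(r_1+r_2)^2/4$. This is asymptotic to $\tan^2\{\pi(\eps_1+\eps_2)/2\}$ as $\eps_1,\eps_2\to0$.

The next theorem shows that the whole frontier is attained exactly in mean squared error.

\begin{theorem}[The frontier for mean squared error]\label{thm-curve}
Under Assumption \ref{as-gauss}, let $f:[0,\bar\eps]\to[0,\infty)$ be continuous and nondecreasing. There are estimators $\hat\theta_n$ with
\[
\limsup_{n\to\infty}R_n(\hat\theta_n,\lfloor\eps n\rfloor)\le f(\eps)\quad\text{for all }0\le\eps<\bar\eps
\]
if and only if $f(\eps_1)f(\eps_2)\ge\tan^2\{\pi(\eps_1+\eps_2)/2\}$ for all $\eps_1,\eps_2\in[0,\bar\eps]$.
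\end{theorem}

\begin{proof}
For necessity, apply Theorem \ref{thm-lower} with $\eta<\eps_1+\eps_2$. Let $n\to\infty$ and then $\eta\uparrow\eps_1+\eps_2$. Continuity covers the endpoint $\bar\eps$.

For sufficiency, note that the condition forces $f(0)>0$. Let $\sinh\bar x=\tan(\pi\bar\eps)$ and $M=\max\{1,e^{\bar x}/f(0)\}$. For each pair $(\mu,\Sigma)$ in which $\Sigma$ is an IV matrix, set
\[
F=\begin{cases}f(\rho)&\text{if }\rho\le\bar\eps,\\ Me^{x}&\text{otherwise,}\end{cases}
\]
and discard the pairs with $F=\infty$.

We claim that $F_1F_2\ge\sinh^2(h/2)$ for any two remaining pairs. If both $\rho_j\le\bar\eps$, this follows from the hypothesis and Lemma \ref{lem-radius}(a). In the other cases, note that a pair with $\rho\le\bar\eps$ has $x\le\bar x$, and so $F\ge e^x/M$. Hence $F_1F_2\ge e^{x_1+x_2}\ge e^h\ge\sinh^2(h/2)$.

By Lemma \ref{lem-two}(a), the intervals $\theta\pm Fs$ meet pairwise. Let $\hat\theta_n$ be the supremum of their left endpoints, or zero if there are none. Then $|\hat\theta_n-\theta|\le Fs$ at the true pair.

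Fix $0<\delta<\bar\eps-\eps$. On the event $\xi\le\delta$ we have $F\le f(\eps+\delta)$. The complement has exponentially small probability, and $F\le f(\bar\eps)+Me^x$ always. By Lemma \ref{lem-radius}(b) and Cauchy--Schwarz, the complement contributes $o(1)$ to $EF^2$, uniformly over designs and adversaries. Let $\delta\to0$.
\end{proof}

\subsection{Bounded kurtosis}

Under Assumption \ref{as-kurt} we obtain the sharp constant in probability. Let $\Lambda(a)$ be $1/n$ times the sum of the $n-m$ smallest observed values of $(a'X_i)^2$. Give each positive definite $\Sigma$ the radius
\[
x(\Sigma)=\frac12\log\frac{\sup_{a\ne0}\Lambda(a)/|a|_\Sigma^2}{\inf_{a\ne0}\Lambda(a)/|a|_\Sigma^2},
\]
and discard $\Sigma$ if the infimum is zero. Dividing the ratios $\Lambda(a)/|a|_\Sigma^2$ for two matrices shows that (\ref{eq-compat}) holds. Let $\hat\theta_\gamma$ now denote the robust ridge estimate for this family.

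\begin{theorem}\label{thm-heavy}
Under Assumption \ref{as-kurt}, fix $\bar\eps<1/(2K)$ and $\delta>0$. Let $m\le\bar\eps n$ and $\gamma=\omega(2m/n)^2+1/n$. There are $C$ and $n_0$, depending only on $(d,K,\bar\eps,\delta)$, such that for $n\ge n_0$, every design and every adversary,
\[
\Pr\Big\{|\hat\theta_\gamma-\theta|>\big(\omega(2m/n)+C/\sqrt n\big)s\Big\}\le\delta .
\]
Conversely, fix $0<c<1$ and let $m\to\infty$. For every estimator, some design and adversary make $|\hat\theta-\theta|>c\,\omega(2m/n)s$ with probability at least $1/2-o(1)$.
\end{theorem}

\begin{proof}
Standardize so that $\Sigma=I$, and put $\eta=2m/n$. For $|a|=1$ write $W=(a'X)^2$. The functions $\min(W,L)$ with $0\le L\le\infty$ form a VC-subgraph class with envelope $|X|^2$, and $E|X|^4\le Kd^2$. By (\ref{eq-vc}), their maximal deviation $\xi$ satisfies $E\xi\le C/\sqrt n$.

At least $n-m$ rows are untouched, so $\Lambda(a)\le P_nW\le1+\xi$. The rows entering $\Lambda(a)$ include at least $n-2m$ untouched ones. So for every finite $L$,
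\[
\Lambda(a)\ge P_n\min(W,L)-\eta L\ge E\min(W,L)-\eta L-\xi .
\]
If $m>0$, let $L$ be a $(1-\eta)$-quantile of $W$. Choose a weight $0\le w\le1$ with $Ew=\eta$ that equals one on $\{W>L\}$ and zero on $\{W<L\}$. Then
\[
E\min(W,L)-\eta L=E(1-w)W\ge1-q
\]
by (\ref{eq-q}). If $m=0$, let $L\to\infty$ instead. In both cases $\Lambda(a)\ge1-q-\xi$.

Since $q$ is bounded away from one, for small $\xi$ we get $e^{2x}\le(1+\xi)/(1-q-\xi)$. Hence $\sinh x\le\omega(\eta)+C\xi$. Markov's inequality and Lemma \ref{lem-helly} now give the upper bound, by the same algebra as in Theorem \ref{thm-mse}(a).

For the converse, Proposition \ref{prop-kurt} lets us fix $c'<1$ with $\omega(c'\eta)>c\,\omega(\eta)$ for all $0<\eta\le2\bar\eps$. Lemma \ref{lem-two}(b) gives two designs within total variation $c'\eta$ for which the intervals $\theta_j\pm c\,\omega(\eta)s_j$ are disjoint. The coupling in Theorem \ref{thm-lower} makes their contaminated samples agree with probability $1-o(1)$. On that event the estimator misses at least one of the two intervals.
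\end{proof}

When $m\to\infty$ and $m/n\to0$, we have $\sqrt n\,\omega(2m/n)\sim\sqrt{(K-1)m/2}$. So under a kurtosis bound alone, $m$ outliers cost about $\sqrt{(K-1)m/2}$ homoskedastic standard errors, however large the sample is.

\section{Conclusion}\label{sec-disc}

The conjecture of \cite{rajkumar} holds once the penalty is centered at OLS and applied to robust moments. Ridge IV is then exactly minimax against outliers, uniformly in instrument strength, while every Fisher-consistent functional has infinite maximal bias. The minimax penalty depends on the outlier fraction and on the tails of the data, and not on the first stage. No tuning rule can remove the need to take a stand on that fraction.

The results have limits. The designs that rule out adaptation combine a weak first stage with an endogeneity correlation near $\pm1$, so a prior bound on either would change the frontier. The exact constants concern one coefficient at a time, although Theorem \ref{thm-ridge} controls the whole vector for plug-in estimators. The finite-sample remainders treat $d$ as fixed and so do not cover many-instrument asymptotics. Finally, we do not know whether the sharp constant can be attained in polynomial time.

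\end{document}
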